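\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\usepackage[ruled,linesnumbered]{algorithm2e}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem*{question}{Question}

\newcommand{\x}{\mathbf{x}}
\newcommand{\w}{\mathbf{w}}
\newcommand{\ws}{\mathbf{w}^{\ast}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\Supp}{\mathrm{Supp}}

\title{Online Sparse Linear Regression with $r$ Sampling Updates:\\
Matching Regret Bounds for Every $r$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In online sparse linear regression (OSLR), a learner reads $b$ of the $d$ attributes of each
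instance and competes with a $k$-sparse regressor. Recent polynomial-time algorithms repeatedly
recompute, from the data, the distribution used to sample attributes. We determine what each such
update is worth. Consider realizable labels and adversarial instances under the compatibility
condition, with $k$ and the noise level fixed, and with small fixed lower bounds on the
compatibility constant and the nonzero weights. We prove that the minimax regret with $r$ updates
is, up to logarithmic factors,
\[
 \min\Big\{T,\ \frac db+\frac{d^{1+1/q}}{b^2}\Big\},\qquad q=\Big\lceil\frac r{k-1}\Big\rceil .
\]
The exponent of $d$ thus takes the values $2,\frac32,\frac43,\ldots$ and drops once every $k-1$
updates. The upper bound is attained in polynomial time, by a capped sampling scheme and a Dantzig
Selector on the cliques of a partially observed covariance matrix. The lower bound holds for all
algorithms, even with linearly independent features. We further show that the staircase continues
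upward for exact prediction of noiseless labels with arbitrarily small weights. For $r<k$, the
optimal number of mistakes is $(d/b)^{\lceil k/r\rceil}$ up to logarithmic factors.
\end{abstract}

\section{Introduction}

When attributes are expensive, a learner has to choose which ones to measure. Revising that choice
can be expensive too. A clinical study may assign a different panel of tests to each patient, but
the assignment follows a protocol that is seldom amended. Data can then be analyzed at any time,
while the way they are collected changes only a few times.

Prediction from a few chosen attributes is modeled by online sparse linear regression (OSLR)
\citep{Kale2014}. In round $t=1,\ldots,T$, the learner reads $k$ attributes of an instance
$\x_t\in\mathbb R^d$, predicts $\hat y_t$, and receives the label $y_t$. In $(k,k_0,d)$-OSLR it may
then read $k_0$ more attributes. We write $b=k+k_0$, so that $k_0=0$ is OSLR itself. The regret
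against a $k$-sparse vector $\w$ is
\[
 \Reg(\w)=\sum_{t=1}^T(\hat y_t-y_t)^2-\sum_{t=1}^T(\langle\w,\x_t\rangle-y_t)^2 .
\]
The problem is computationally hard in general \citep{Foster2016}. It becomes tractable when the
labels come from a sparse vector $\ws$ and the instances satisfy a regularity condition
\citep{Kale2017,Ito2017}.

\citet{Li2025} sharply improved the dependence on $d$ under the compatibility condition. Their main
tool is algorithm-dependent sampling, in which attributes are drawn according to the current
estimate of $\ws$. For $(k,k_0,d)$-OSLR they update the sampling distribution in every round, and
their bound has one term of order $d^2/k_0^2$ and one of order $d/k_0$. They ask whether
recomputation at powers of two would be enough, and they leave tight lower bounds open. Their
analysis shows that adapting the sampling is useful, but it does not say how much adaptation is
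needed. We therefore ask the following.

\begin{question}
What is the optimal regret of an algorithm that updates its sampling scheme at most $r$ times, and
can it be attained in polynomial time?
\end{question}

\subsection{Main Results}

We determine the dependence on $d$ and $b$ for every $r\ge1$ and $k\ge2$. Define
\begin{equation}\label{eq:rate}
 \Gamma_r(b)=\frac db+\frac{d^{1+1/q}}{b^2},\qquad q=\Big\lceil\frac r{k-1}\Big\rceil ,
\end{equation}
and let $h(\ws)$ be the smallest magnitude of a nonzero weight. Tables~\ref{tab:regret} and
\ref{tab:stairs} collect the results.

\begin{itemize}
\item We give a polynomial-time algorithm, CS-OSLR, with at most $r$ updates. It estimates $\ws$ to
 $\ell_1$-error $\epsilon$ from $\tilde O(\Gamma_r(b))\cdot\mathrm{poly}(1/\epsilon)$ examples. Its
 regret is $\tilde O(\Gamma_r(b))$ when $h(\ws)$ is at least a known constant
 (Theorem~\ref{thm:upper}). For $k_0\ge2$, a restarted version needs no condition on $h(\ws)$ and
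 uses $O(r\ln T)$ updates (Corollary~\ref{cor:free}).
\item Every algorithm with $r$ updates has regret $\tilde\Omega(\min\{T,\Gamma_r(b)\})$, whatever
 its running time (Theorem~\ref{thm:lower}). In particular, the term $d^2/b^2$ cannot be avoided
 with $k-1$ updates. The $k$-th update lowers it to $d^{3/2}/b^2$, and the next improvement comes
 with update number $2k-1$.
\item For noiseless labels, arbitrary $h(\ws)$ and fixed $r<k$, the optimal number of mistakes is
 $\tilde\Theta((d/b)^{\lceil k/r\rceil})$ (Theorem~\ref{thm:exact}). This lower bound holds for
 i.i.d.\ instances with a known product distribution.
\end{itemize}

\begin{table}[t]
\centering\small
\begin{tabular}{l|l|l|l|l}
\toprule
Result & Updates & Regret w.r.t.\ $\ws$ & Assumptions & $k_0$\\
\midrule
\citet{Kale2017} & $O(\ln T)$ & $\tilde O(d^3/k_0^3)$ & (a) & $\ge2$\\
\citet{Li2025} & $O(\sqrt T)$ & $\tilde O(\sqrt T+d^2)$ & (b), (e) & $0$\\
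\citet{Li2025} & $T$ & $\tilde O(d/k_0+d^2/k_0^2)$ & (b) & $\ge3$\\
\midrule
Theorem~\ref{thm:upper} & $r$ & $\tilde O(d/b+d^{1+1/q}/b^2)$ & (c), (e) & $\ge0$\\
Corollary~\ref{cor:free} & $O(r\ln T)$ & $\tilde O(d/k_0+d^{1+1/q}/k_0^2)$ & (c) & $\ge2$\\
Theorem~\ref{thm:lower} & $r$ & $\tilde\Omega(\min\{T,d/b+d^{1+1/q}/b^2\})$ & (d), (e) & $\ge0$\\
\bottomrule
\end{tabular}
\caption{Bounds for realizable labels, with $q=\lceil r/(k-1)\rceil$. Assumptions: (a) restricted
isometry, (b) compatibility on prefixes of the exploration rounds, (c) compatibility on intervals,
(d) linear independence of features, which implies (c), and (e) constant $h(\ws)$.}
\label{tab:regret}
\end{table}

\begin{table}[t]
\centering\small
\begin{tabular}{l|cccccccccc}
\toprule
Updates $r$ & 1&2&3&4&5&6&7&8&9&10\\
\midrule
Regret, constant $h(\ws)$ & 2&2&2&$3/2$&$3/2$&$3/2$&$4/3$&$4/3$&$4/3$&$5/4$\\
Mistakes, no noise, arbitrary $h(\ws)$ & 4&2&2&&&&&&&\\
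\bottomrule
\end{tabular}
\caption{The optimal exponent of $d$ for $k=4$ and constant $b$.}
\label{tab:stairs}
\end{table}

\subsection{Technical Challenges and Contributions}

To estimate the gradient of the square loss at $\w$ with low variance, one must often read the
attributes on which $\w$ is large. A sampling scheme that is frozen cannot follow the iterates of
an optimization method. We describe a frozen scheme by \emph{caps} $c_1,\ldots,c_d$, and the scheme
supports every vector with $|w_i|\le c_i$ for all $i$. We run exponentiated gradient and set an
attribute aside as soon as its weight passes its cap. The attributes set aside have small total
cap. If none of them is relevant, then the compatibility condition forces an iterate close to
$\ws$. Hence we can afford to multiply all their caps by $d^{1/q}$, and each update raises the cap
of a relevant attribute unless the caps are already adequate.

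This argument alone needs $k(q-1)+1$ updates, which is too many. To save $q-1$ of them, we stop
when the \emph{product} of the caps of any two relevant attributes is large. At that point the
covariance matrix is known only on a graph in which the support is a clique. The graph is a
threshold graph, so its cliques are covered by $d$ explicit ones, and $2d$ linear programs suffice
to search them all.

For the lower bound, we hide one relevant attribute in a cluster of decoys that all have the same
relation to the label. The attributes that are still undiscovered are each independent of the
label, and can be detected only jointly with the cluster or with one another. Whenever the learner
updates, the cluster shrinks by a factor of about $d^{1/q}$. One relevant attribute therefore
absorbs $q$ updates, and $k-1$ attributes can be used in turn.

\subsection{Related Work}

Regression from a limited number of attributes was studied by \citet{CesaBianchi2011} and
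\citet{Hazan2012}, and in the sparse case by \citet{Murata2018}. Our gradient estimator follows the
importance sampling of \citet{Hazan2012} and \citet{Li2025}, and our inner update is that of
\citet{Kivinen1997}. \citet{Cao2026} bound the minimax regret of OSLR without regularity
assumptions. None of these works gives lower bounds in terms of the number of updates.

Non-adaptive sampling is close to regression with missing covariates \citep{Rosenbaum2010,Loh2012}.
For that problem, \citet{Wang2019} proved a lower bound that is quadratic in the inverse
observation probability, which corresponds to our first step $d^2/b^2$. \citet{Acharya2022}
separated interactive from non-interactive protocols for sparse mean estimation. Limited adaptivity
has been studied extensively for bandits \citep{Perchet2016,Gao2019,Ren2020}, and
\citet{SimchiLevi2019} found a staircase under switching constraints. In those results adaptivity
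governs the exponent of $T$, whereas here it governs the exponent of $d$.

Raising the weights of a light set that must meet an unknown small set is the method of
\citet{Clarkson1995}. \citet{Assadi2019} used it with polynomially large factors to trade passes
for space in linear programming. In their setting a constraint can be checked exactly, while ours
offers only a few noisy attributes from a changing design. Our lower bounds follow the pattern of
pointer chasing \citep{Nisan1993}. A hard instance whose center moves over time was used by
\citet{Kovalev2021} for decentralized optimization.

\section{Notations and Preliminaries}

\subsection{Notations}

Let $[d]=\{1,\ldots,d\}$ and let $\mathbf e_i$ be the standard basis vectors. For $A\subseteq[d]$,
the vector $\w(A)$ agrees with $\w$ on $A$ and is zero on $A^c$. The support of $\w$ is
$\Supp(\w)$, and $\I_E$ is the indicator of $E$. We write $\|\w\|_\Sigma^2=\w^\top\Sigma\w$. A
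\emph{sign} is a uniform random element of $\{-1,1\}$. Throughout, $2\le k\le b\le d$ and $T\ge2$.
The symbols $\tilde O$, $\tilde\Omega$ and $\tilde\Theta$ hide polynomials in $k$, in
$\ln(dT/\delta)$ where $\delta$ is a failure probability, and in the quantities $1+\sigma$,
$1/\delta_S$ and $t_0$ defined below.

\subsection{Sampling Updates and Assumptions}

Let $B_t$ be the set of attributes read in round $t$, so that $|B_t|\le b$.

\begin{definition}[Updates]
A \emph{plan} is a list of the sets $B_t$ for all remaining rounds. An algorithm draws a plan
before the first round. An \emph{update} replaces the plan by a new one, which may be any
randomized function of the observations so far. The intervals between updates are called
\emph{batches}.
\end{definition}

An algorithm with $r$ updates has at most $r+1$ batches. Only its choice of attributes is
restricted. The update times may depend on the data, and each prediction may use all earlier
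observations.

The adversary chooses the distribution of $\x_t$. It sees the earlier rounds and knows when updates
occur, but it does not see the unexecuted part of the plan. Let $\E_t$ be the expectation given the
history before round $t$. For an interval $W$ of rounds, let
$\Sigma_W=|W|^{-1}\sum_{t\in W}\E_t[\x_t\x_t^\top]$. For a fixed sequence of instances, this is the
empirical second-moment matrix on $W$.

\begin{assumption}[Realizability and sparsity]\label{ass:real}
There are a set $S$ with $|S|\le k$ and a vector $\ws$ with $\Supp(\ws)\subseteq S$ and
$\|\ws\|_1\le1$ such that $y_t=\langle\ws,\x_t\rangle+\eta_t$. Here $\|\x_t\|_\infty\le1$, and
$\eta_t\sim\mathcal N(0,\sigma^2)$ is drawn independently in each round.
\end{assumption}

\begin{assumption}[Compatibility on intervals]\label{ass:comp}
There are $\delta_S\in(0,1]$ and an integer $t_0\ge1$ such that, for every interval $W$ with
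$|W|\ge t_0$,
\[
 \|\Delta(S^c)\|_1\le\|\Delta(S)\|_1\quad\Longrightarrow\quad
 |S|\cdot\|\Delta\|_{\Sigma_W}^2\ge\delta_S^2\|\Delta(S)\|_1^2 .
\]
\end{assumption}

This is the $(\delta_S,S,1)$-compatibility condition \citep{Geer2009}. \citet{Li2025} impose it on
prefixes of the exploration rounds. We impose it on intervals, like the block condition of
\citet{Kale2017}, because different batches are sampled differently. The algorithm knows $k$,
$\sigma$, $\delta_S$ and $t_0$.

\section{Algorithm}

\subsection{Overview of Algorithm}

We may assume $q\le\lceil\log_2d\rceil$, since reducing $q$ to this value increases $\Gamma_r(b)$
by a factor of at most two. Let
\[
 M=d^{1/q},\qquad r_0=(k-1)(q-1)\le r-1,\qquad b'=\lfloor b/2\rfloor .
\]
The algorithm keeps a vector of caps $\mathbf c$, with $c_i=M/d$ at the start. It explores for
$r_0$ \emph{screening} batches and one \emph{estimation} batch, predicting $0$ throughout. A
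screening batch consists of $L$ segments of $n$ rounds, and the estimation batch is one such
segment. A last batch exploits the estimated support. There are $r_0+1\le r$ updates, at times that
are fixed in advance. We call the algorithm CS-OSLR (Capped Sampling for OSLR) and list it as
Algorithm~\ref{alg:main}. Its parameters are given in Section~\ref{sec:par}.

\begin{algorithm}[t]
\caption{CS-OSLR}\label{alg:main}
\KwIn{$k,b,d,r,\sigma,\delta_S,t_0,\epsilon,\delta$}
Set $c_i=M/d$ for all $i\in[d]$\;
\For{each of $r_0$ screening batches}{
 Draw a plan from $\mathbf c$, set $V=\emptyset$, and let $u_1$ be uniform on
 $\{\mathbf 0,\pm\mathbf e_1,\ldots,\pm\mathbf e_d\}$\;
 \For{$s=1,\ldots,L$}{
  Add to $V$ every $i$ with $u_s(\mathbf e_i)+u_s(-\mathbf e_i)>c_i$\;
  Set $w_{s,i}=(u_s(\mathbf e_i)-u_s(-\mathbf e_i))\,\I_{i\notin V}$ for all $i$\;
  Compute $\hat{\mathbf g}_s$ from the next $n$ rounds by \eqref{eq:grad}\;
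  Set $\mathbf z_s=(\hat{\mathbf g}_s+\lambda\,\mathrm{sign}(\w_s))(V^c)$ and
  $u_{s+1}(\mathbf a)\propto u_s(\mathbf a)\exp(-\alpha\langle\mathbf z_s,\mathbf a\rangle)$\;
 }
 Multiply $c_i$ by $M$ for every $i\in V$\;
}
Run the estimation batch and compute $\hat\w$ by \eqref{eq:select}\;
Let $\hat S$ index the $k$ largest $|\hat w_i|$, and run online regression on $\hat S$\;
\end{algorithm}

\subsection{Exploration}

\paragraph{Screening.}
For each round, independently, draw $I_1,\ldots,I_{b'}$ i.i.d.\ from $\mathbf c/\|\mathbf c\|_1$
and a uniformly random set $J\subseteq[d]$ of size $b'$. Read all these attributes. The plan
depends only on the caps, which do not change within the batch. In segment $s$, with rounds $W_s$,
let
\begin{equation}\label{eq:grad}
 \tilde y_t=\frac{\|\mathbf c\|_1}{b'}\sum_{l=1}^{b'}\frac{w_{s,I_l}\,x_{t,I_l}}{c_{I_l}},\qquad
 \hat g_{s,j}=\mathrm{clip}_{[-2,2]}\Big(\frac1n\sum_{t\in W_s}
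 \frac d{b'}\,\I_{j\in J}\,x_{t,j}(\tilde y_t-y_t)\Big),
\end{equation}
where each summand uses the draws of its own round. The vector $\hat{\mathbf g}_s$ estimates
$\Sigma_{W_s}(\w_s-\ws)$.

\paragraph{Estimation.}
In each round of the estimation batch $W$, the set $B_t$ consists of $2b'$ i.i.d.\ draws from
$\mathbf c/\|\mathbf c\|_1$. Let $P_{ij}=\Pb[i,j\in B_t]$, which is computable by
inclusion--exclusion. Call a pair $(i,j)$ \emph{visible} if $i=j$ or $c_ic_j\ge\theta$. For visible
pairs, compute
\[
 H_{ij}=\frac1n\sum_{t\in W}\frac{x_{t,i}x_{t,j}}{P_{ij}}\I_{i,j\in B_t},\qquad
 \hat\beta_i=\frac1n\sum_{t\in W}\frac{x_{t,i}y_t}{P_{ii}}\I_{i\in B_t}.
\]
For $j\in[d]$, let $K_j=\{j\}\cup\{i:c_i\ge c_j,\ c_ic_j\ge\theta\}$. Every pair in $K_j$ is
visible. We may therefore impose the constraints of the Dantzig Selector \citep{Candes2007} on
$K_j$:
\[
 \mathcal P_j=\big\{\w:\ \Supp(\w)\subseteq K_j,\ \|\w\|_1\le1,\
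 |(H\w)_i-\hat\beta_i|\le3\nu\ \text{ for all }i\in K_j\big\}.
\]
With $\mathcal P=\bigcup_j\mathcal P_j$, the estimator is
\begin{equation}\label{eq:select}
 \varphi=\max_{\w\in\mathcal P}\langle\hat\beta,\w\rangle,\qquad
 \hat\w\in\arg\min\big\{\|\w\|_1:\ \w\in\mathcal P,\
 \langle\hat\beta,\w\rangle\ge\varphi-8\nu\big\}.
\end{equation}
This takes $2d$ linear programs. If $\mathcal P$ is empty, we set $\hat\w=\mathbf 0$.

\subsection{Exploitation}

After the last update, the algorithm always reads $\hat S$ and runs the Vovk--Azoury--Warmuth
forecaster on these $k$ attributes. Against any $\w$ supported on $\hat S$, this forecaster has
regret at most
\begin{equation}\label{eq:vaw}
 \|\w\|_2^2+k\ln(1+T)\max_ty_t^2
\end{equation}
\citep[Theorem 11.8]{CesaBianchi2006}. It takes $O(k^2)$ time per round.

\subsection{Parameter Setting}\label{sec:par}

Given $\epsilon,\delta\in(0,1)$ and a number $Y\ge1+\sigma$, which is $1+\sigma$ by default, let
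\begin{gather*}
 \mu=\frac{\delta_S^2}{4k},\quad \nu=\frac{\mu\epsilon^2}{16},\quad \zeta=\frac\nu{2k},\quad
 \lambda=\frac{\mu\zeta}8,\quad \gamma=\frac{\mu^{3/2}\zeta^2}{32},\quad
 \theta=\frac{\zeta^2M}d,\\
 L=\Big\lceil\frac{73\ln(2d+1)}{\gamma^2}\Big\rceil,\quad
 \alpha=\sqrt{\frac{2\ln(2d+1)}{9L}},\quad \kappa=1+r_0L,\\
 \Lambda=\frac{4\kappa^2}{\zeta^2}\Big(\frac d{b'}+\frac{dM}{b'^2}\Big),\quad
 n=t_0+\Big\lceil\frac{1280\,Y^2\Lambda}{\gamma^2}\ln\frac{4\kappa d^2}\delta\Big\rceil .
\end{gather*}
Since $b'\ge b/3$, exploration lasts
\begin{equation}\label{eq:length}
 \kappa n=Y^2\cdot\tilde O(\Gamma_r(b))\cdot\mathrm{poly}(1/\epsilon)
\end{equation}
rounds. The degrees of the hidden polynomials are absolute constants. They are large, and we have
not tried to reduce them.

\section{Main Results}

We first bound the estimation error, then the regret, and finally give the lower bound. The proofs
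are in the appendices.

\subsection{$\ell_1$-norm Error Bound}

Let $\mathcal E$ be the event that every entry of every $\hat{\mathbf g}_s$, every visible entry of
$H$, and every entry of $\hat\beta$ is within $\gamma/4$ of the corresponding entry of
$\Sigma_{W_s}(\w_s-\ws)$, $\Sigma_W$ and $\Sigma_W\ws$, respectively. The first lemma describes the
progress made by one update.

\begin{lemma}[Screening]\label{lem:screen}
Under Assumptions~\ref{ass:real} and \ref{ass:comp}, the following hold.
\begin{enumerate}
\item[(i)] At all times $\|\mathbf c\|_1\le\kappa M$, and each cap is raised at most $q-1$ times.
\item[(ii)] $\Pb[\mathcal E]\ge1-\delta$.
\item[(iii)] On $\mathcal E$, in each screening batch, either the final set $V$ meets $S$, or
 $c_i\ge|w_i^\ast|-\zeta$ for all $i$.
\end{enumerate}
\end{lemma}

\begin{lemma}[Estimation Error]\label{lem:est}
Under Assumptions~\ref{ass:real} and \ref{ass:comp}, with probability at least $1-\delta$, CS-OSLR
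satisfies $\|\hat\w-\ws\|_1\le\epsilon$.
\end{lemma}

Neither lemma involves $h(\ws)$. Both hold for every budget $b\ge2$, even if $b<k$.

\subsection{Regret Bounds of CS-OSLR}

\begin{theorem}[Upper Bound]\label{thm:upper}
Let $r\ge1$, $k_0\ge0$ and $\delta=1/T$. CS-OSLR runs in polynomial time and makes at most $r$
updates. Under Assumptions~\ref{ass:real} and \ref{ass:comp},
\[
 \E[\Reg(\ws)]\le\tilde O\Big(\frac db+\frac{d^{1+1/q}}{b^2}\Big)\cdot\mathrm{poly}(1/\epsilon)
 +\epsilon^2T\cdot\I_{h(\ws)\le\epsilon}.
\]
\end{theorem}

With two additional attributes, the algorithm can predict while it explores. This removes the
dependence on $h(\ws)$.

\begin{corollary}\label{cor:free}
Let $k_0\ge2$ and $r\ge1$. There is a polynomial-time algorithm with at most $r(1+\log_4T)$ updates
such that $\E[\Reg(\ws)]=\tilde O(\Gamma_r(k_0))$ whenever Assumptions~\ref{ass:real} and
\ref{ass:comp} hold.
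\end{corollary}

\subsection{Lower Bound and Discussion}

\begin{theorem}[Lower Bound]\label{thm:lower}
Let $r\ge1$, $\sigma\ge0$, $q=\lceil r/(k-1)\rceil$, $N=\lfloor d/k\rfloor$ and
$m=\lfloor N^{1/q}\rfloor$. For every algorithm with at most $r$ updates, there is an instance
satisfying Assumption~\ref{ass:real}, with $h(\ws)=1/k$ and
$\E_t[\x_t\x_t^\top]\succeq\frac1{45k}\mathbf I$ for all $t$, on which
\[
 \E[\Reg(\ws)]\ge\frac1{72k^2}\min\Big\{T,\
 \Big\lfloor\max\Big\{\frac N{8b},\frac{mN}{16rb^2}\Big\}\Big\rfloor\Big\}.
\]
This holds even if all $b$ attributes are read before the prediction.
\end{theorem}

The instance satisfies Assumption~\ref{ass:comp} with $\delta_S^2=1/(45k)$ and $t_0=1$. Its
adversary reacts to nothing except the number of updates made so far. It is therefore oblivious
when the update times are fixed in advance.

We have $mN\ge d^{1+1/q}/(8k^2)$. Moreover, either $r\le k\log_2d$ or $\Gamma_r(b)\le2d/b$. So the
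maximum in Theorem~\ref{thm:lower} is $\Omega(\Gamma_r(b)/(k^3\ln d))$. If this maximum is less
than one, the first round already gives the required bound: with independent signs as attributes,
it costs at least $1/k$ for one of $\pm\ws$. Taking $\epsilon=h/2$ in Theorem~\ref{thm:upper}, or
always predicting $0$ when $T$ is small, we obtain the answer to our question.

\begin{corollary}[Minimax Regret]\label{cor:minimax}
Fix $k\ge2$, $\sigma$, $t_0$, $0<h\le1/k$ and $0<\delta_S^2\le1/(45k)$. Consider the instances that
satisfy Assumptions~\ref{ass:real} and \ref{ass:comp} and have $h(\ws)\ge h$. For all $d,b,T$ and
$r\ge1$, the minimax expected regret with $r$ updates is $\min\{T,\Gamma_r(b)\}$, up to factors
polynomial in $\ln(dT)$.
\end{corollary}

We note three consequences, taking $T=d^2$.
\begin{itemize}
\item If $b=\Theta(d^a)$ with $0<a<1$, exactly $(k-1)(\lceil1/a\rceil-1)+1$ updates are needed to
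 reach $\tilde O(d/b)$, the regret of unlimited adaptivity.
\item If $b$ is constant, the least number of updates for regret $d\cdot\mathrm{polylog}(d)$ is
 $\Theta(\ln d/\ln\ln d)$. This is already so for $k=2$.
\item Suppose the plan is updated at powers of two and $k\ge\log_2T+2$. Then $q=1$, and
 Theorem~\ref{thm:lower} gives regret at least $d^2/(b^2\,\mathrm{poly}(k))$. Under this schedule
 the quadratic term cannot be removed.
\end{itemize}

\section{Conclusion and Future Work}

We have found the optimal dependence of the regret of OSLR on $d$ and $b$ for every number of
sampling updates, and attained it in polynomial time. Algorithm-dependent sampling is necessary for
subquadratic regret, and its benefit arrives in steps of $k-1$ updates.

Three questions remain. First, our bounds do not match in $k$, $\delta_S$ and $h(\ws)$, and we do
not know whether the factor $\ln T$ in Corollary~\ref{cor:free} can be made additive. Second, the
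design in Theorem~\ref{thm:lower} changes between batches, and the exponents for i.i.d.\ instances
may be smaller. Third, Theorem~\ref{thm:exact} below settles exact prediction only for $r<k$.

\appendix

\section{Extension to Exact Prediction}\label{sec:exact}

The exponent in \eqref{eq:rate} never exceeds $2$, because pairs of attributes determine $\ws$ to
any fixed accuracy. Now let $\sigma=0$, allow $h(\ws)$ to be arbitrarily small, and count a
\emph{mistake} whenever $\hat y_t\ne y_t$. A very small weight can be detected only after all
larger ones have been subtracted from the label. Larger sets of attributes must then be read
together.

\begin{theorem}[Mistake Bounds]\label{thm:exact}
Let $\sigma=0$, $1\le r\le k-1$ and $p=\lceil k/r\rceil$.
\begin{enumerate}
\item[(i)] There is an algorithm with $r$ updates, running in time $\mathrm{poly}(d,T)$, that under
 Assumptions~\ref{ass:real} and \ref{ass:comp} makes $\tilde O\big((d/(b-k+1))^p\big)$ mistakes
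 with probability at least $1-\delta$. The bound depends on neither $T$ nor $h(\ws)$.
\item[(ii)] Let $N=\lfloor d/k\rfloor\ge8b$ and $n_0=\min\{T,\lfloor(N/b)^p/(8r)\rfloor\}$. Let the
 instances be i.i.d.\ uniform on $[-1,1]^d$. For every algorithm with at most $r$ updates, there is
 a $\ws$ as in Assumption~\ref{ass:real} on which it makes at least $n_0/2$ mistakes with
 probability at least $1/2$.
\end{enumerate}
\end{theorem}

For fixed $k$ and large $T$, both bounds are of order $(d/b)^p$ up to logarithmic factors. The
proof is in Appendix~\ref{sec:proofexact}.

\section{Technical Lemmas}

\begin{lemma}[Bernstein's inequality]\label{lem:bern}
Let $Z_1,\ldots,Z_n$ be adapted, with $\E_t|Z_t|^j\le10\,j!\,\Lambda^{j-1}$ for all integers
$j\ge2$. For $0<\tau\le1$,
\[
 \Pb\Big[\Big|\frac1n\sum_{t=1}^n(Z_t-\E_tZ_t)\Big|>\tau\Big]
 \le2\exp\Big(-\frac{n\tau^2}{80\Lambda}\Big).
\]
\end{lemma}

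\begin{proof}
For $|a|\le1/(2\Lambda)$,
\[
 \ln\E_te^{a(Z_t-\E_tZ_t)}\le\E_t[e^{aZ_t}-1-aZ_t]\le10\sum_{j\ge2}|a|^j\Lambda^{j-1}
 \le20a^2\Lambda .
\]
Apply Markov's inequality to the exponential of the sum, with $a=\pm\tau/(40\Lambda)$.
\end{proof}

\begin{lemma}\label{lem:gap}
Let $\Sigma=\Sigma_W$ with $|W|\ge t_0$, let $\w\in\mathbb R^d$, and put $\Delta=\w-\ws$.
\begin{enumerate}
\item[(i)] If $\|\w\|_1\le\|\ws\|_1$ or $\Supp(\w)\subseteq S$, then
 $\|\Delta\|_\Sigma^2\ge\mu\|\Delta\|_1^2$ and $\|\Sigma\Delta\|_\infty\ge\mu\|\Delta\|_1$.
\item[(ii)] If $\|\Delta\|_1\ge\zeta$, then
 $\|\Delta\|_\Sigma^2+\lambda(\|\w\|_1-\|\ws\|_1)\ge\gamma$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) If $\|\w\|_1\le\|\ws\|_1$, then
$\|\Delta(S^c)\|_1\le\|\ws\|_1-\|\w(S)\|_1\le\|\Delta(S)\|_1$. If $\Supp(\w)\subseteq S$, then
$\Delta(S^c)=\mathbf 0$. In both cases Assumption~\ref{ass:comp} applies and
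$\|\Delta\|_1\le2\|\Delta(S)\|_1$, which gives the first inequality. The second follows from
$\|\Delta\|_\Sigma^2\le\|\Delta\|_1\|\Sigma\Delta\|_\infty$.

(ii) Let $x=\|\Delta\|_1$ and $a=\|\w\|_1-\|\ws\|_1\ge-x$, and write $a_+=\max\{a,0\}$. Scaling
$\w$ down if necessary gives $\w'$ with $\|\w'\|_1\le\|\ws\|_1$ and $\|\w-\w'\|_1=a_+$. The entries
of $\Sigma$ lie in $[-1,1]$, so $\|\cdot\|_\Sigma\le\|\cdot\|_1$. By (i) applied to $\w'$,
\[
 \|\Delta\|_\Sigma\ge\sqrt\mu\,(x-a_+)-a_+\ge\sqrt\mu\,x-2a_+ .
\]
If $a\ge\sqrt\mu\,x/4$, then $\lambda a\ge\lambda\sqrt\mu\,\zeta/4=\gamma$. Otherwise
$\|\Delta\|_\Sigma^2+\lambda a\ge\mu x^2/4-\lambda x\ge\mu\zeta^2/8\ge\gamma$.
\end{proof}

\section{Proof of Lemma~\ref{lem:screen}}

\paragraph{Part (i).}
A cap that has been raised $a$ times equals $M^{a+1-q}$. After $q-1$ raises it equals $1$, and the
attribute never enters $V$ again. Since $u_s$ is a probability distribution, the attributes that
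enter $V$ in one segment have total cap at most $1$. So a screening batch adds at most $LM$ to
$\|\mathbf c\|_1$, which starts at $M$.

\paragraph{Part (ii).}
We apply Lemma~\ref{lem:bern} to each estimate divided by $Y$, with $\tau=\gamma/(4Y)$. First,
\[
 \E_te^{|y_t|/Y}\le2\exp\Big(\frac1Y+\frac{\sigma^2}{2Y^2}\Big)\le2e,
 \qquad\text{so}\qquad \E_t|y_t/Y|^j\le5\,j!\quad(j\ge1).
\]

Consider a screening segment. The vector $\w_s$ is fixed before the segment begins, and it
satisfies $|w_{s,i}|\le c_i$ and $\|\w_s\|_1\le1$. Let $D=1+\|\mathbf c\|_1/b'$. We have
\[
 |\tilde y_t|\le X:=\frac{\|\mathbf c\|_1}{b'}\sum_{l=1}^{b'}\frac{|w_{s,I_l}|}{c_{I_l}} ,
\]
and $X$ is a sum of independent terms in $[0,D]$ with total mean at most $1$. Therefore
$\E_te^{X/D}\le e^{(e-1)/D}\le1+5/D$, which gives $\E_t|\tilde y_t|^j\le5\,j!\,D^{j-1}$. Let $Z_t$
be the summand in \eqref{eq:grad} for some coordinate. The set $J$ is independent of the other
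variables of the round, so
\[
 \E_t|Z_t/Y|^j\le(d/b')^{j-1}2^{j-1}\big(5\,j!\,D^{j-1}+5\,j!\big)\le10\,j!\,(2Dd/b')^{j-1}.
\]
By part (i), $2Dd/b'\le\Lambda$. The conditional mean of $Z_t$ is the corresponding entry of
$\E_t[\x_t\x_t^\top](\w_s-\ws)$. It lies in $[-2,2]$, so clipping does not increase the error.

Consider the estimation batch. Attribute $i$ occurs among $b'$ draws with probability
\[
 \pi_i=1-(1-c_i/\|\mathbf c\|_1)^{b'}\ge\tfrac12\min\{1,\,b'c_i/\|\mathbf c\|_1\}.
\]
Splitting the draws into two halves gives $P_{ij}\ge\pi_i\pi_j$ and $P_{ii}\ge\pi_i$. All caps are
at least $M/d$, so every visible pair satisfies
\[
 \frac1{P_{ij}}\le4\max\Big\{1,\ \frac{\kappa d}{b'},\ \frac{\kappa^2M^2}{b'^2\theta}\Big\}
 \le\Lambda .
\]
Thus the summands of $H_{ij}/Y$ and $\hat\beta_i/Y$ have $j$-th absolute moments at most
$5\,j!\,\Lambda^{j-1}$. They also have the required conditional means.

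By the choice of $n$, each estimate fails with probability at most $\delta/(2\kappa d^2)$. There
are at most $r_0Ld+d^2+d\le2\kappa d^2$ estimates.

\paragraph{Part (iii).}
The distributions $u_s$ are exponential weights on $2d+1$ experts, with losses in $[-3,3]$. Since
$\mathbf z_s$ vanishes on the current set $V$, the expected loss under $u_s$ is
$\langle\mathbf z_s,\w_s\rangle$. The vector $\ws$ lies in the convex hull of the experts. The
regret bound of exponential weights \citep[Theorem 2.2]{CesaBianchi2006} gives
\begin{equation}\label{eq:hedge}
 \sum_{s=1}^L\langle\mathbf z_s,\w_s-\ws\rangle\le\frac{\ln(2d+1)}\alpha+\frac{9\alpha L}2
 =3\sqrt{2L\ln(2d+1)}<\frac{\gamma L}2 .
\end{equation}
Suppose the final set $V$ does not meet $S$. Then $\w_s-\ws$ vanishes on the current $V$ for every
$s$. On $\mathcal E$ we get
\[
 \langle\mathbf z_s,\w_s-\ws\rangle
 =\langle\hat{\mathbf g}_s+\lambda\,\mathrm{sign}(\w_s),\w_s-\ws\rangle
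 \ge\|\w_s-\ws\|_{\Sigma_{W_s}}^2+\lambda(\|\w_s\|_1-\|\ws\|_1)-\frac\gamma2 .
\]
By Lemma~\ref{lem:gap}(ii), the right side is at least $\gamma/2$ whenever
$\|\w_s-\ws\|_1\ge\zeta$. By \eqref{eq:hedge}, some $s$ must have $\|\w_s-\ws\|_1<\zeta$. For this
$s$ and every $i$, we have $c_i\ge|w_{s,i}|\ge|w_i^\ast|-\zeta$. \qed

\section{Proof of Lemma~\ref{lem:est}}

Assume that $\mathcal E$ holds, and let $\mathbf c$ be the final caps. We first find
$S'\subseteq S$ such that all pairs in $S'$ are visible and $\w'=\ws(S')$ satisfies
$\|\w'-\ws\|_1\le\nu$.

\paragraph{Case 1: the set $V$ meets $S$ in every screening batch.}
This includes the case $r_0=0$. Let $a_i$ be the number of times $c_i$ was raised. Then
$\sum_{i\in S}a_i\ge(k-1)(q-1)$ and $a_i\le q-1$. For distinct $i,j\in S$, the other elements of
$S$ contribute at most $(k-2)(q-1)$ to the sum. Hence $a_i+a_j\ge q-1$, and
\[
 c_ic_j=M^{a_i+a_j+2-2q}\ge M^{1-q}=M/d\ge\theta .
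\]
We take $S'=S$.

\paragraph{Case 2: the set $V$ misses $S$ in some screening batch.}
We take $S'=\{i:|w_i^\ast|\ge2\zeta\}$, so that $\|\w'-\ws\|_1\le2k\zeta=\nu$. Caps never decrease,
so Lemma~\ref{lem:screen}(iii) gives $c_i\ge\zeta$ on $S'$. Hence $c_ic_j\ge\zeta^2\ge\theta$ for
$i,j\in S'$.

\paragraph{The selector.}
Let $j$ be an element of $S'$ with the smallest cap, or any index if $S'$ is empty. Then
$S'\subseteq K_j$. Write $\Sigma=\Sigma_W$ and $\beta=\Sigma\ws$, and note that $\gamma/4\le\nu$.
For $i\in K_j$,
\[
 |(H\w')_i-\hat\beta_i|\le|((H-\Sigma)\w')_i|+|(\Sigma(\w'-\ws))_i|+|\beta_i-\hat\beta_i|\le3\nu .
\]
So $\w'\in\mathcal P$. Since $\|\beta\|_\infty\le1$, it follows that
\begin{equation}\label{eq:phi}
 \varphi\ge\langle\hat\beta,\w'\rangle\ge\langle\beta,\ws\rangle-2\nu .
\end{equation}
Every $\w\in\mathcal P$ satisfies $|(\Sigma(\w-\ws))_i|\le5\nu$ on its support. Therefore
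\begin{equation}\label{eq:value}
 0\le\|\w-\ws\|_\Sigma^2=\langle\w,\Sigma(\w-\ws)\rangle+\langle\beta,\ws-\w\rangle
 \le6\nu+\langle\beta,\ws\rangle-\langle\hat\beta,\w\rangle .
\end{equation}
In particular $\varphi\le\langle\beta,\ws\rangle+6\nu$. Together with \eqref{eq:phi}, this shows
that $\w'$ is feasible in \eqref{eq:select}. Thus $\|\hat\w\|_1\le\|\w'\|_1\le\|\ws\|_1$. By
Lemma~\ref{lem:gap}(i), \eqref{eq:value} and \eqref{eq:phi},
\[
 \mu\|\hat\w-\ws\|_1^2\le6\nu+\langle\beta,\ws\rangle-\varphi+8\nu\le16\nu=\mu\epsilon^2 .
\]
Lemma~\ref{lem:screen}(ii) completes the proof. \qed

\section{Proofs of Theorem~\ref{thm:upper} and Corollary~\ref{cor:free}}

The noise $\eta_t$ is independent of $\x_t$ and $\hat y_t$. So the expected regret of round $t$ is
$\E(\hat y_t-\langle\ws,\x_t\rangle)^2$.

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Each of the $\kappa n$ exploration rounds costs at most $1$ in expectation. For the other rounds we
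compare with $\ws(\hat S)$, following \citet{Li2025}. We have
$|S\setminus\hat S|\le|\hat S\setminus S|$, and $\hat S$ indexes the largest entries of $\hat\w$.
Hence
\[
 \|\ws-\ws(\hat S)\|_1\le\sum_{i\in S\setminus\hat S}|w_i^\ast-\hat w_i|
 +\sum_{i\in\hat S\setminus S}|\hat w_i|\le\|\hat\w-\ws\|_1 .
\]
By Lemma~\ref{lem:est}, the left side is at most $\epsilon$ with probability at least $1-1/T$. In
that event it is zero if $h(\ws)>\epsilon$. It is always at most $1$. By \eqref{eq:vaw} and
$\E\max_ty_t^2=O(Y^2\ln T)$,
\[
 \E[\Reg(\ws)]\le\kappa n+O(kY^2\ln^2T)+\epsilon^2T\cdot\I_{h(\ws)\le\epsilon}.
\]
Now apply \eqref{eq:length}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:free}]
We work in stages $j=0,1,\ldots$, starting from $\w^{(0)}=\mathbf 0$. The invariant is that
$\Supp(\w^{(j)})\subseteq S$ and $\|\w^{(j)}-\ws\|_1\le2^{-j}$. In stage $j$ we predict with
$\w^{(j)}$. With the $k_0$ additional attributes we run the exploration of CS-OSLR on the labels
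$2^j(y_t-\langle\w^{(j)},\x_t\rangle)$, using $Y=2^j(1+\sigma)$, $\epsilon=1/(4k)$ and
$\delta=1/T$. These labels satisfy Assumption~\ref{ass:real} with the vector $2^j(\ws-\w^{(j)})$
and the same set $S$.

Let $\w'$ be the output $\hat\w$ with all entries of magnitude at most $\epsilon$ set to zero. On
the event of Lemma~\ref{lem:est}, $\w'$ is supported on $S$ and has $\ell_1$-error at most
$(k+1)\epsilon\le1/2$. So $\w^{(j+1)}=\w^{(j)}+2^{-j}\w'$ keeps the invariant. If $\w^{(j+1)}$ is
not $k$-sparse, we predict $0$ from then on.

A complete stage $j$ lasts at least $4^{j+1}$ rounds. There are thus at most $1+\log_4T$ stages,
each with at most $r$ batches. Under the invariant, stage $j$ costs at most
$4^{-j}\kappa n=\tilde O(\Gamma_r(k_0))$ by \eqref{eq:length}. In any case $\|\w^{(j)}\|_1\le2$, so
failures add at most $9(1+\log_4T)$ to the expected regret.
\end{proof}

\section{Proof of Theorem~\ref{thm:lower}}

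We draw the instance at random and bound the average regret. Some fixed instance is then at least
as bad.

\subsection{Construction}

Take disjoint groups $G_1,\ldots,G_k\subseteq[d]$ of size $N$. Independently for each $l$, draw a
chain
\[
 G_l=C_{l,0}\supseteq C_{l,1}\supseteq\cdots\supseteq C_{l,q}=\{v_l\},
\]
where $C_{l,a}$ is a uniformly random subset of $C_{l,a-1}$ of size $m^{q-a}$ for $a\ge1$. Let
$\ws=\frac1k\sum_l\mathbf e_{v_l}$. We write $\bar y$ for the label before the noise is added.

Write each batch number $j\le r$ as $j=(l-1)q+a$ with $1\le a\le q$. Since $r\le(k-1)q$, we have
$l\le k-1$. In batch $j$, we call $C=C_{l,a}$ the \emph{cluster} and $v_{l+1},\ldots,v_k$ the
\emph{hidden} attributes. Let $\mathcal D_l$ be the law of a variable that equals one third of the
sum of two independent signs with probability $1/(k-l)$, and is $0$ otherwise.

An example of batch $j$ has the following law $P_j$. Draw independent signs $z$, $z'$ and
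$(\xi_i)_{i\in C}$, and an independent uniform index $l^\ast\in\{l+1,\ldots,k\}$. Set
\[
 x_i=\frac{z-z'+\xi_i}3\quad(i\in C),\qquad
 x_{v_{l'}}=\frac{z'-\xi_{v_l}}3\cdot\I_{l'=l^\ast}\quad(l'>l).
\]
The other attributes of $G_{l+1},\ldots,G_k$ are independent draws from $\mathcal D_l$. All
remaining attributes are independent signs. Then $\|\x\|_\infty\le1$, each hidden attribute has law
$\mathcal D_l$, and
\begin{equation}\label{eq:label}
 \bar y=\langle\ws,\x\rangle=\frac1k\Big(\sum_{l'<l}x_{v_{l'}}+\frac z3\Big).
\end{equation}
In batch $r+1$, all attributes are independent signs.

We check the eigenvalue bound for $P_j$. Fix $\Delta\in\mathbb R^d$, and let
$s=\sum_{i\in C}\Delta_i$ and $f=\Delta_{v_{l^\ast}}$. The cluster and the hidden attributes
contribute
\[
 \frac13\Big(sz+(f-s)z'+(\Delta_{v_l}-f)\xi_{v_l}+\sum_{i\in C\setminus\{v_l\}}\Delta_i\xi_i\Big)
\]
to $\langle\Delta,\x\rangle$. Let $F=s^2+(f-s)^2+(\Delta_{v_l}-f)^2$. The Cauchy--Schwarz
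inequality gives $f^2\le2F$ and $\Delta_{v_l}^2\le3F$. So this contribution has second moment at
least
\[
 \frac1{45}\Big(\sum_{i\in C}\Delta_i^2+\frac1k\sum_{l'>l}\Delta_{v_{l'}}^2\Big).
\]
The other attributes are independent and centered, with variance at least $2/(9k)$. Hence
$\E[\x\x^\top]\succeq\frac1{45k}\mathbf I$.

\subsection{Coupling with an Ideal Process}

Define a law $Q_j$ as follows. Draw $(\x,\bar y)$ from $P_j$, replace the hidden attributes by
fresh independent draws from $\mathcal D_l$, and keep $\bar y$. By \eqref{eq:label}, $Q_j$ depends
on the chains only through $v_1,\ldots,v_{l-1}$ and $C_{l,a}$. The \emph{ideal process} runs the
same algorithm with $Q_j$ in place of $P_j$ for $j\le r$. Batch $r+1$ is unchanged.

Call a set $B$ \emph{bad} for batch $j\le r$ if it contains two hidden attributes, or one hidden
attribute and an element of the cluster. If $B$ is not bad, then $(\x(B),\bar y)$ has the same law
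under $P_j$ and $Q_j$. This is clear if $B$ contains no hidden attribute. Otherwise $B$ contains
exactly one and misses the cluster. Under $P_j$, that attribute is a function of
$(l^\ast,z',\xi_{v_l})$. It is therefore independent of $\bar y$ and the other attributes in $B$,
as it is under $Q_j$.

In the ideal process, the plan of batch $j$ depends on the chains only through the chains of
$G_1,\ldots,G_{l-1}$ and the sets $C_{l,1},\ldots,C_{l,a-1}$. Condition on these and on the plan.
Each attribute then lies in the cluster with probability at most $1/m$. The hidden attributes are
uniform in their groups, independently of each other and of the cluster. Since $m\le N$, a planned
set is bad with probability at most
\[
 \frac bm\cdot\frac bN+\frac{b^2}{N^2}\le\frac{2b^2}{mN}.
\]
Let $n_1=\min\{T,\lfloor mN/(16rb^2)\rfloor\}$. By a union bound, with probability at least $7/8$
none of the first $r$ plans has a bad set for a round $t\le n_1$. The bound counts all planned
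sets, whether or not they are used, so it is valid for data-dependent update times.

Run both processes with the same chains, noise and random bits of the algorithm. Give them the same
$(\x_t(B_t),\bar y_t)$ until a bad set is read. With probability at least $7/8$, they then have the
same observations, predictions and values $\bar y_t$ in the first $n_1$ rounds.

\subsection{Bounding the Regret}

Suppose $n_1\ge1$, which implies $b\le N/4$. Fix $t\le n_1$, and let $A_t$ be the event
$|\hat y_t-\bar y_t|\ge1/(3k)$. We show that $A_t$ has probability at least $1/4$ in the ideal
process. Note that the batch of round $t$ is determined before $\x_t$ is drawn.

Suppose round $t$ lies in a batch $j\le r$. With probability $1/2$ we have $z=z'$, and on this
event $\x_t$ is independent of $z$. Given the chains, the past and $\x_t$, the label $\bar y_t$
then takes two equally likely values that are $2/(3k)$ apart. So $A_t$ has conditional probability
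at least $1/4$.

Suppose round $t$ lies in batch $r+1$. This event and the plan of that batch are independent of
$v_k$, since no $Q_j$ depends on $v_k$. Thus $v_k\notin B_t$ with conditional probability at least
$3/4$. In that case the unread sign $x_{t,v_k}$ makes $A_t$ occur with probability at least $1/2$.

By the coupling, $A_t$ has probability at least $1/8$ in the real process. So each of the first
$n_1$ rounds has expected regret at least $1/(72k^2)$. Later rounds have nonnegative expected
regret.

It remains to prove the same bound with $n_2=\min\{T,\lfloor N/(8b)\rfloor\}$ in place of $n_1$.
Keep $\ws$, and let all attributes be independent signs in all rounds. In the ideal process,
replace $x_{t,v_k}$ in the label by a fresh sign. The whole ideal process is then independent of
$v_k$, and $A_t$ has probability at least $1/2$ in it. The two processes can be coupled to agree
until $v_k$ is read. This happens within $n_2$ rounds with probability at most $n_2b/N\le1/8$. We
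conclude as before, and use whichever construction gives the larger bound. \qed

\section{Proof of Theorem~\ref{thm:exact}}\label{sec:proofexact}

Note that $2\le p\le k$, $rp\ge k$ and $r(p-1)\le k-1$.

\subsection{Upper Bound}

We show that one batch finds $p$ new relevant attributes. Let
\[
 \tau=\frac{\mu^2}{33k},\qquad \Lambda=\Big(\frac d{b-k+1}\Big)^p,\qquad
 n=t_0+\Big\lceil\frac{80\Lambda}{\tau^2}\ln\frac{2^{k+2}rd^2}\delta\Big\rceil .
\]
A batch $W$ of $n$ rounds starts from a known set $A\subseteq S$ with $|A|\le k-p$. In each round
we read $A$ and $b-|A|$ other attributes chosen uniformly at random. Any set with at most $p$
elements outside $A$ is read with probability at least $1/\Lambda$. Since $p\ge2$, we can form the
importance-weighted estimate $H$ of every entry of $\Sigma=\Sigma_W$.

For $A\subseteq U\subseteq S$ with $|U\setminus A|\le p-1$, define an affine map $G_U$ by
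\[
 G_U(\w)_j=\frac1n\sum_{t\in W}
 \frac{\I_{U\cup\{j\}\subseteq B_t}}{\Pb[U\cup\{j\}\subseteq B_t]}\,
 x_{t,j}\big(y_t-\langle\w(U),\x_t\rangle\big)-\big(H\w(U^c)\big)_j .
\]
It can be computed from the observations. Since there is no noise,
\[
 G_U(\w)=H^U(\ws-\w(U))-H\w(U^c),
\]
where $H^U_{ji}$ is the same weighted average with summand $x_{t,j}x_{t,i}$. The matrix $H^U$ is
used only in the analysis. By Lemma~\ref{lem:bern} and a union bound, with probability at least
$1-\delta/r$, all entries of $H$ and of the at most $2^k$ matrices $H^U$ are within $\tau$ of those
of $\Sigma$. On this event, with $\rho=\|\ws(U^c)\|_1$,
\begin{equation}\label{eq:GU}
 \|G_U(\w)-\Sigma(\ws-\w)\|_\infty\le\tau\big(\|\w-\ws\|_1+2\rho\big)\qquad\text{for all }\w .
\end{equation}

Given $U$, we first estimate $\rho$. Let $\hat\rho$ be the minimum of $\|G_U(\w)\|_\infty$ over all
$\w$ supported on $U$. For such $\w$ we have $G_U(\w)=H^U(\ws-\w)$. Taking $\w=\ws(U)$ gives
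$\hat\rho\le2\rho$. Lemma~\ref{lem:gap}(i) gives $\hat\rho\ge(\mu-\tau)\rho\ge\mu\rho/2$. If
$\hat\rho=0$, then $\Supp(\ws)\subseteq U$ and we stop exploring.

Otherwise $R=2\hat\rho/\mu$ lies in $[\rho,4\rho/\mu]$. Let $\hat\w$ minimize $\|\w\|_1$ subject to
$\|G_U(\w)\|_\infty\le2\tau R$. By \eqref{eq:GU}, $\ws$ is feasible. For $\Delta=\hat\w-\ws$,
Lemma~\ref{lem:gap}(i) and \eqref{eq:GU} then give
\[
 \mu\|\Delta\|_1\le4\tau R+\tau\|\Delta\|_1,\qquad\text{so}\qquad
 \|\Delta\|_1\le\frac{32\tau\rho}{\mu^2}<\frac\rho k .
\]
Let $j$ maximize $|\hat w_j|$ over $U^c$, and let $i$ maximize $|w_i^\ast|$ over $U^c$. If
$j\notin S$, then
\[
 \|\Delta\|_1\ge|\hat w_j|+|w_i^\ast|-|\hat w_i|\ge|w_i^\ast|\ge\rho/k,
\]
which is a contradiction. So $j\in S$, and we add it to $U$.

Starting from $U=A$, we perform this step $p$ times on the data of one batch. This takes $2p$
linear programs. The first batch has $A=\emptyset$. Each later batch uses the previous $U$ as $A$,
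truncated to $k-p$ elements if it is larger. Unless we have stopped, $|U|=\min\{jp,k\}$ after batch
$j$. Hence $\Supp(\ws)\subseteq U$ after at most $r$ batches.

After the last update we read $U$, and predict with any linear function that fits all earlier
examples of this final batch. Each mistake increases the dimension of the span of the vectors
$\x_t(U)$ seen in the batch. The total number of mistakes is therefore at most $rn+k$. \qed

\subsection{Lower Bound}

We may assume $n_0\ge1$. Take disjoint groups $G_1,\ldots,G_k$ of size $N$, and draw $v_l\in G_l$
uniformly and independently. Let $\omega=1/(16n_0)$ and $\ws=\sum_{l=1}^k\omega^l\mathbf e_{v_l}$.
In the ideal process, the label in batch $j\le r$ is
\[
 y=\sum_{l\le j(p-1)}\omega^lx_{v_l}+\sum_{l>j(p-1)}\omega^lz_l ,
\]
where the $z_l$ are fresh and uniform on $[-1,1]$. Batch $r+1$ has the real labels.

Call $B$ bad for batch $j\le r$ if it contains all $p$ attributes $v_l$ with
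$(j-1)(p-1)<l\le j(p-1)+1$. In the ideal process, the plan of batch $j$ is independent of these
attributes. So each planned set is bad with probability at most $(b/N)^p$.

Suppose $B$ is not bad, and let $l_0$ be the least index with $v_{l_0}\notin B$. Then
$l_0\le j(p-1)+1$. In both processes the label has the form
\[
 \sum_{l<l_0}\omega^lx_{v_l}+\omega^{l_0}(Z+X).
\]
Here the first sum is determined by $\x(B)$, we have $|X|\le2\omega$, and $Z$ is uniform on
$[-1,1]$ and independent of $(\x(B),X)$. Given $\x(B)$, the law of $Z+X$ is within total variation
distance $\omega$ of the law of $Z$. So the two observations $(\x(B),y)$ can be coupled to differ
with probability at most $2\omega$. The processes therefore differ within $n_0$ rounds with
probability at most
\[
 rn_0(b/N)^p+2\omega n_0\le1/4 .
\]

Since $r(p-1)\le k-1$, all plans and update times of the ideal process are independent of $v_k$. So
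each $B_t$ contains $v_k$ with probability at most $b/N\le1/8$. By Markov's inequality, with
probability at least $3/4$, the attribute $v_k$ is unread in at least half of the first $n_0$
rounds. In the real process this holds with probability at least $1/2$. In any round where $v_k$ is
unread, the label has a density given all information available to the learner, so a mistake occurs
almost surely. Averaging over $v_1,\ldots,v_k$ gives a fixed $\ws$ with the stated property. \qed

\end{document}
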